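# Laws of the Iterated Logarithm for the Local U–statistic Process with Folds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,X_2$ be i.i.d. real variables with a Lipschitz density, and let $g$ be smooth. We study Frees's kernel estimator of the density of $g(X_1,X_2)$ on a compact interval of levels. The level curves are assumed to be regular and bounded within the support of the data, and to have horizontal or vertical tangents at points of positive density. All such tangencies must be simple and satisfy a non-crossing condition. The root-$n$ sup-norm theory of Giné and Mason does not apply here, and we show that the local U-statistic process behaves instead as a logarithmically correlated Gaussian field. If $M_n$ is its standardized maximum and the bandwidths are regular and lie between $(\log n)^4/n$ and $n^{-\delta}$, then $(M_n-\sqrt2\log(1/h_n))/\log\log n$ has almost sure upper limit $1/(2\sqrt2)$ and lower limit $-3/(2\sqrt2)$. Under one more condition, which holds on short intervals, the centered maximum converges to a randomly shifted Gumbel law. For positive densities of integer smoothness, the local minimax rate in the sup norm is $(\log n)/\sqrt n$. We find the exact constant and show that Frees's estimator attains it.

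*Short title:* Local U–statistic process with folds

*AMS 2020 Subject Classifications:* 60F15, 60G70, 62G07, 62C20.

*Keywords:* U–statistics, law of the iterated logarithm, log-correlated fields, kernel density estimation, minimax constant

## 1 Introduction and statements of results

The sup-norm theory of ordinary density estimation contains an exact almost sure rate (Stute (1982)), a limit distribution (Bickel and Rosenblatt (1973)) and an exact minimax constant (Korostelev and Nussbaum (1999)). We obtain results of all three kinds for the density of a function of two observations, in a regime where the answers take a different form.

Let $X,X_1,X_2,\dots$ be i.i.d. real variables with law $P$ and density $p$, and let $g:\mathbf R^2\to\mathbf R$. Frees (1994) proposed to estimate the density $f_g$ of $g(X_1,X_2)$ by
$$U_n(t,\lambda)=\frac1{n(n-1)}\sum_{i\ne j}K_{\lambda h_n}\big(t-g(X_i,X_j)\big),\qquad K_h=h^{-1}K(\cdot/h).$$
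Here $\lambda\in[a,b]$, with $0<a\le b<\infty$. The *local U-statistic process* is
$$u_n(t,\lambda)=\sqrt n\,\big(U_n(t,\lambda)-EU_n(t,\lambda)\big).$$

Write $f_i(t,x)$ for the density of $g(X_1,X_2)$ given $X_i=x$. Giné and Mason (2007a, 2007b) proved a central limit theorem and a compact law of the iterated logarithm [LIL] for $u_n$, for functions of any number $m\ge2$ of variables. Under their conditions, $\sup_t|u_n|$ has almost sure order $\sqrt{\log\log n}$, with no dependence on the bandwidth. They contrast this with the law of the logarithm that holds for $m=1$.

Their sup-norm LIL requires $E\sup_tf_i^2(t,X)<\infty$. For smooth $g$ and continuous $p$, this is essentially a monotonicity assumption. Indeed, if $\partial_yg(x,y)=0$ and $p(y)>0$, then
$$\Pr\{|g(x,X)-g(x,y)|\le\varepsilon\}\ge c\sqrt\varepsilon$$
for small $\varepsilon$, so $f_1(\cdot,x)$ is unbounded. Every closed level curve of $g$ contains a point with $\partial_yg=0$.

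Schick and Wefelmeyer (2009) studied this effect for $g=x^2+y^2$. They showed that the pointwise rate deteriorates by a logarithmic factor and that no functional central limit theorem holds. See also the introduction of Schick and Wefelmeyer (2013). To our knowledge, the exact behavior of the supremum has not been determined even in that example.

Our starting point is that the covariance of $u_n$ then has the singularity $\log(1/|s-t|)$. The maximum therefore belongs to the class of branching Brownian motion (Bramson (1978), Lalley and Sellke (1987)) and of log-correlated Gaussian fields (Madaule (2015), Ding, Roy and Zeitouni (2017)).

Put $Q=\operatorname{supp}p$, $g_1=g$ and $g_2(x,y)=g(y,x)$.

**Definition 1** *A fold point of level $t$ is a triple $(i,x,y)$ with $(x,y)\in Q^2$, $g_i(x,y)=t$ and $\partial_yg_i(x,y)=0$. If $\partial_xg_i\,\partial_y^2g_i\neq0$ there, its side and its weight are*
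$$e=-\operatorname{sign}(\partial_xg_i\,\partial_y^2g_i),\qquad w=p(y)\left(\frac{2p(x)}{|\partial_xg_i\,\partial^2_yg_i|}\right)^{1/2}.$$
*Let $v_t(x,e)$ be the total weight of the fold points of level $t$ with abscissa $x$ and side $e$, and set*
$$\sigma^2(t)=\sum_{x,e}v_t(x,e)^2 .$$

By the implicit function theorem, such a fold point continues to solutions $(x(s),y(s))$ of $g_i=s$, $\partial_yg_i=0$, for $s$ near $t$, with $x'\ne0$. We call $x(\cdot)$ its *branch*.

### 1.1 Main results

Throughout, $I$ is a compact interval of positive length, and the following conditions are in force.

**(P)** $p$ is Lipschitz on $\mathbf R$, $g$ is $C^\infty$, and $g^{-1}(I')\cap Q^2$ is compact for some compact neighborhood $I'$ of $I$.

**(G.i)** $\nabla g\ne0$ on $g^{-1}(I)\cap Q^2$, and $\partial_y^2g_i\ne0$ at every fold point with level in $I$.

**(G.ii)** If two fold points of the same level $t\in I$ have the same abscissa, their branches coincide near $t$.

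**(G.iii)** $\sigma(t)>0$ for all $t\in I$.

**(K)** $K$ is right continuous, of bounded variation and supported in $[-1,1]$, with $\int K=1$.

Conditions (G.i) and (G.ii) are nondegeneracy conditions. Suppose, for instance, that $g$ is a polynomial for which $\partial_yg_i$ and $\partial_y^2g_i$ have finitely many common zeros, $i=1,2$. This is true of a generic polynomial of any degree. Then the levels at which (G.i) or (G.ii) fails form a countable semialgebraic set, hence a finite one. Condition (G.iii) holds at $t$ whenever the level curve has a closed component on which $p(x)p(y)>0$. For $g=x^2+y^2$ and $t>0$,
$$\sigma^2(t)=2p(0)^2\big(p(\sqrt t)+p(-\sqrt t)\big)/\sqrt t .$$

**Theorem 1** *Assume (P), (G.i)–(G.iii) and (K). Suppose that for some $\delta>0$, some $c>1$ and all large $n$,*
$$\frac{(\log n)^4}{n}\le h_n\le n^{-\delta},\qquad c^{-1}\le\frac{h_{n'}}{h_n}\le c\quad\text{for }n\le n'\le2n. \tag{1.1}$$
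*Let $M_n=\sup_{a\le\lambda\le b}\sup_{t\in I}|u_n(t,\lambda)|/\sigma(t)$. Then, almost surely,*
$$\limsup_{n\to\infty}\frac{M_n-\sqrt2\log(1/h_n)}{\log\log n}=\frac1{2\sqrt2},\qquad \liminf_{n\to\infty}\frac{M_n-\sqrt2\log(1/h_n)}{\log\log n}=-\frac3{2\sqrt2}.$$

The lower limit is Bramson's correction. For a branching random walk observed over successive generations, Hu and Shi (2009) found the same lower limit, but an upper limit that equals $-1/(2\sqrt2)$ in this normalization. The difference arises because a growing sample renews all scales of the field.

Set
$$\mu(L)=\sqrt2\,L-\frac3{2\sqrt2}\log(L\vee1).$$

**Theorem 2** *Assume (P), (G.i)–(G.iii), (K), $h_n\to0$ and $nh_n/(\log n)^2\to\infty$. Then the sequence*
$$T_n=\sup_{t\in I}\frac{|u_n(t,1)|}{\sigma(t)}-\mu\big(\log(1/h_n)\big)$$
*is tight. Suppose in addition that*

**(D)** *$v_s$ and $v_t$ are not proportional for any distinct $s,t\in I$.*

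*Then there is a random variable $Z\in(0,\infty)$, whose law does not depend on $\{h_n\}$, such that*
$$\lim_{n\to\infty}\Pr\{T_n\le x\}=E\exp\big(-Ze^{-\sqrt2x}\big),\qquad x\in\mathbf R. \tag{1.2}$$
*Moreover $EZ=\infty$, so the limit is not a Gumbel law.*

By (G.ii), $v_s$ and $v_t$ have disjoint supports when $s\ne t$ are close. Thus (D) holds on all sufficiently short subintervals of $I$. For $g=x^2+y^2$ it holds on all of $I$.

For an integer $r\ge1$, let $W^r$ be the space of functions with bounded weak derivatives of orders $0,\dots,r$, with norm $\|\cdot\|_{r,\infty}$. Write $\|\cdot\|_I$ for the sup norm on $I$.

**Corollary 1** *In the setting of Theorem 1, suppose that $p\in W^r$, that the moments of $K$ of orders $1,\dots,r$ vanish, and that $h_n=O(n^{-1/(2r+1)})$. Then Theorem 1 holds with $\sqrt n(U_n-f_g)$ in place of $u_n$, and*
$$\lim_{n\to\infty}\ \sup_{a\le\lambda\le b}\frac{\sqrt n\,\|U_n(\cdot,\lambda)-f_g\|_I}{\log(1/h_n)}=\sqrt2\,\|\sigma\|_I\quad\text{a.s.}$$

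The last theorem shows that no other estimator avoids the logarithm. Let $p_0\in W^r$ be a density that is positive on $\mathbf R$ and satisfies (P) and (G.i)–(G.iii), and let $\sigma_0$ be its function $\sigma$. Let $J$ be a compact interval such that $g^{-1}(I')$ lies in the interior of $J^2$. Denote by $\mathcal P_\delta$ the set of densities $p$ that equal $p_0$ off $J$ and satisfy $\|p-p_0\|_{r,\infty}\le\delta$. For an estimator $\hat f$, put
$$\mathcal R_n(\hat f,\delta,c)=\sup_{p\in\mathcal P_\delta}\Pr\nolimits_p\Big\{\|\hat f-f_{g,p}\|_I>c\,\frac{\log n}{\sqrt n}\Big\},\qquad c_*=\frac{\sqrt2\,\|\sigma_0\|_I}{2r+1}.$$

**Theorem 3** *Let $p_0$ and $J$ be as above.*

*a) If $c<c_*$, then $\inf_{\hat f}\mathcal R_n(\hat f,\delta,c)\to1$ for every $\delta>0$.*

*b) If $c>c_*$, $K$ is as in Corollary 1 and $h_n=n^{-1/(2r+1)}$, then $\mathcal R_n(U_n(\cdot,1),\delta,c)\to0$ for all small $\delta>0$.*

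We do not treat the exceptional levels at which (G.i) or (G.ii) fails, or functions of more than two variables, and we do not identify the law of $Z$.

## 2 Main steps for proofs

The letters $c,C$ denote positive constants that may change from line to line. Bandwidths $h$ are always small, and $L=\log(1/h)$.

### 2.1 Hoeffding decomposition

Let $f=f_1+f_2$ and $\Phi_{h,t}(x)=\int K_h(t-s)f(s,x)\,ds$. Let $H_{h,t}$ be the second Hoeffding projection of the symmetrization of $K((t-g)/h)$, and let $P_n$ be the empirical measure. With $h=\lambda h_n$,
$$u_n(t,\lambda)=\sqrt n(P_n-P)\Phi_{h,t}+\frac{\sqrt n}{n(n-1)h}\sum_{i\ne j}H_{h,t}(X_i,X_j). \tag{2.1}$$

### 2.2 The conditional densities

For $i=1,2$, cover $g_i^{-1}(I)\cap Q^2$ by finitely many small open patches of two kinds. On a *regular* patch, $(x,g_i)$ is a coordinate system. On a *fold* patch, indexed by $\alpha$, the Morse lemma with a parameter and (G.i) give smooth coordinates $(x,z)$ in which
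$$g_i=c_\alpha(x)+\varsigma_\alpha z^2,\qquad \varsigma_\alpha=\pm1,\quad c_\alpha'\ne0 .$$
Extend $c_\alpha$ to a diffeomorphism of $\mathbf R$ with $c_\alpha'$, $1/c'_\alpha$ and $c''_\alpha$ bounded, and put $x_\alpha=c_\alpha^{-1}$.

Choose smooth functions $\chi\ge0$, compactly supported in the patches, which after shrinking $I'$ add up to one on $g_i^{-1}(I')\cap Q^2$. A change of variables gives, for $t\in I'$ and $x\in Q$,
$$f(t,x)=\varphi_0(t,x)+\sum_\alpha\varphi_\alpha(t,x).$$
Here $\varphi_0$ is Lipschitz with compact support, and
$$\varphi_\alpha(t,x)=\frac{B_\alpha(x,\sqrt u)+B_\alpha(x,-\sqrt u)}{2\sqrt u}\,1\{u>0\},\qquad u=\varsigma_\alpha(t-c_\alpha(x)), \tag{2.2}$$
where $B_\alpha=\chi_\alpha\,p(y)|\partial y/\partial z|$ is Lipschitz with compact support. We use this formula to define $f$ for all $x$. Put
$$\psi(u)=u^{-1/2}1_{(0,1)}(u),\qquad e_\alpha=-\varsigma_\alpha\operatorname{sign}c'_\alpha,\qquad w_\alpha(t)=\frac{\sqrt{p(x)}\,B_\alpha(x,0)}{|c_\alpha'(x)|^{1/2}}\bigg|_{x=x_\alpha(t)}.$$
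The $w_\alpha$ are Hölder of order $1/2$. At $z=0$ we have $c'_\alpha=\partial_xg_i$ and $|\partial y/\partial z|=|2/\partial_y^2g_i|^{1/2}$. Hence
$$v_t=\sum_\alpha w_\alpha(t)\,1_{\{(x_\alpha(t),e_\alpha)\}}. \tag{2.3}$$

**Lemma 1** *a) For $t\in I'$,*
$$\sqrt{p(x)}f(t,x)=\sum_\alpha w_\alpha(t)\,\psi\big(e_\alpha(x-x_\alpha(t))\big)+q(t,x),$$
*where $q$ is bounded with compact support and $t\mapsto q(t,\cdot)$ is continuous into $L_3$.*

*b) For $t\in I$, $\Phi_{h,t}$ is supported in a fixed compact set and has total variation at most $Ch^{-1/2}$.*

*c) Any function $\varphi$ of the form (2.2) satisfies $\int|\varphi(t,x)-\varphi(t',x)|\,dx\le C|t-t'|^{1/2}$.*

**Proof.** a) Put $d=|x-x_\alpha(t)|$. The condition $u>0$ means $e_\alpha(x-x_\alpha(t))>0$. In that case $u\asymp d$ and $u=|c_\alpha'(x_\alpha(t))|\,d\,(1+O(d))$. Also, $\sqrt{p(x)}B_\alpha(x,\pm\sqrt u)$ is within $C\sqrt d$ of its value at $x=x_\alpha(t)$. So $q$ is bounded. It is continuous off finitely many graphs over the $t$-axis, and bounded convergence gives continuity into $L_3$.

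b) For $u>0$ we have
$$|\varphi_\alpha|\le Cu^{-1/2},\qquad|\partial_t\varphi_\alpha|+|\partial_x\varphi_\alpha|\le Cu^{-3/2}. \tag{2.4}$$
Thus $\varphi_\alpha1\{u>h\}$ has variation $O(h^{-1/2})$ in $x$, and convolution in $t$ preserves this bound. The rest of $\varphi_\alpha$ contributes
$$\int_{z^2\le h}K_h\big(t-c_\alpha(x)-\varsigma_\alpha z^2\big)B_\alpha(x,z)\,dz .$$
The integrand has variation $O(1/h)$ in $x$, because $c_\alpha$ is monotone, and the range of integration has length $2\sqrt h$.

c) Use the first bound in (2.4) where $|u|\le2|t-t'|$, and the second elsewhere. q.e.d.

In particular, $f_g=\frac12\int f(\cdot,x)p(x)\,dx$ is continuous near $I$.

### 2.3 The covariance

For $s,t$ near $I$, define $a_\alpha=w_\alpha/\sigma$ and
$$\Sigma(s,t)=\int f(s,x)f(t,x)p(x)\,dx-4f_g(s)f_g(t),\qquad\kappa(s,t)=\frac{\Sigma(s,t)}{\sigma(s)\sigma(t)} .$$

**Lemma 2** *After shrinking $I'$, $\sigma$ is positive and Hölder of order $1/2$ on $I'$. There is $\delta_0\in(0,|I|]$ such that the following hold on $I'\times I'$.*

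*a) $\kappa_0(s,t):=\kappa(s,t)+\log|s-t|$ extends continuously to $\{|s-t|\le3\delta_0\}$.*

*b) Off the curves $\{x_\alpha(s)=x_{\alpha'}(t)\}$, the function $\kappa$ is continuous and*
$$\kappa(s,t)=\sum_{e_\alpha=e_{\alpha'}}a_\alpha(s)a_{\alpha'}(t)\log\frac1{|x_\alpha(s)-x_{\alpha'}(t)|}+O(1).$$

**Proof.** Insert Lemma 1 a) into $\Sigma$. Translation of $\psi$ is continuous in $L_{3/2}$, so all terms containing $q$ are continuous. For $0<|z|<1$,
$$\int\psi(u)\psi(u+z)\,du=\log(1/|z|)+2\log\big(1+\sqrt{1-|z|}\big),$$
and this integral vanishes for $|z|\ge1$. The integral $\int\psi(u)\psi(z-u)\,du$ equals $0$ for $z\le0$ and $\pi$ for $0<z\le1$, and it is continuous for $z>0$. Consequently, up to a continuous function, $\Sigma(s,t)$ is
$$\sum_{e_\alpha=e_{\alpha'}}w_\alpha(s)w_{\alpha'}(t)\log\frac1{|x_\alpha(s)-x_{\alpha'}(t)|}+\pi\sum_{e_\alpha\ne e_{\alpha'}}w_\alpha(s)w_{\alpha'}(t)\,1\{e_\alpha(x_{\alpha'}(t)-x_\alpha(s))>0\}. \tag{2.5}$$

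Fix $t_0\in I$. Call $\alpha$ *active* if the coordinates $(x_\alpha(t_0),0)$ represent a point of $\operatorname{supp}\chi_\alpha\cap Q^2$. For other indices, $w_\alpha$ vanishes near $t_0$. So near $(t_0,t_0)$ only active pairs with $x_\alpha(t_0)=x_{\alpha'}(t_0)$ can give discontinuous terms. For these pairs, $x_\alpha=x_{\alpha'}$ near $t_0$ by (G.ii).

In the second sum, the pairs $(\alpha,\alpha')$ and $(\alpha',\alpha)$ then live on opposite sides of the diagonal and have equal limits on it. Their sum extends continuously. The first sum is $b(s,t)\log(1/|s-t|)$ plus a continuous function, where $b$ is Hölder of order $1/2$ and $b(t,t)=\sigma^2(t)$ by (2.3). This proves the assertion about $\sigma$, and b) now follows from (2.5). Since $b(s,t)-\sigma(s)\sigma(t)=O(|s-t|^{1/2})$, compactness gives a). q.e.d.

We shall repeatedly use an elementary bound. If $x(\cdot)$ is bi-Lipschitz, then
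$$\sup_{s,z,h}\ \frac1h\int_{|s'-s|\le Ch}\left|\log\frac{|x(s')-z|}{h+|x(s)-z|}\right|ds'<\infty. \tag{2.6}$$
Thus smoothing by $K_h$ turns $\log|x(s)-z|$ into $\log(h+|x(s)-z|)+O(1)$.

Let $\mathbb B$ be a Brownian bridge and $F$ the distribution function of $X$. Define
$$Y(t,h)=-\sigma(t)^{-1}\int\mathbb B(F(x))\,d\Phi_{h,t}(x).$$
This is a continuous centered Gaussian field with the covariance of $\Phi_{h,t}(X)/\sigma(t)$.

**Lemma 3** *Uniformly for $s,t\in I$ and for $h'/h$ in a compact subset of $(0,\infty)$,*
$$EY(s,h)Y(t,h')=(K_h\otimes K_{h'})*\kappa\,(s,t)+O(h^{1/2}L), \tag{2.7}$$
$$EY(s,h)Y(t,h')=\log\frac1{h+|s-t|}+O(1)\qquad\text{if }|s-t|\le2\delta_0, \tag{2.8}$$
$$E\big(Y(s,h)-Y(t,h')\big)^2\le C\Big(\frac{|s-t|+|h-h'|}h\Big)^{1/2}\qquad\text{if }|s-t|\le h. \tag{2.9}$$

**Proof.** Let $k_{h,s}(s')=K_h(s-s')\sigma(s')/\sigma(s)$. The covariance is $\iint k_{h,s}(s')k_{h',t}(t')\kappa(s',t')\,ds'dt'$, and $\sigma(s')/\sigma(s)=1+O(h^{1/2})$ on the support. Lemma 2 and (2.6) give (2.7) and (2.8).

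For (2.9), put $\nu=k_{h,s}-k_{h',t}$ and $d=(|s-t|+|h-h'|)/h$. The function $\nu$ is bounded by $C/h$ and supported in an interval of length $Ch$. Bounded variation of $K$ and Hölder continuity of $\sigma$ give $\|\nu\|_1\le Cd^{1/2}$. Writing $\sigma(s')=\sigma(s)+O(h^{1/2})$ and using $\int K=1$, we also get $|\int\nu|\le C(hd)^{1/2}$. On the support of $\nu\otimes\nu$,
$$\kappa(s',t')=L+\log(h/|s'-t'|)+O(1).$$
So the variance is at most $L(\int\nu)^2+C\|\nu\|_1\le Cd^{1/2}$. q.e.d.

### 2.4 Gaussian approximation

**Proposition 1** *Let $h_n\to0$ and $nh_n/\log n\to\infty$. All suprema below are over $t\in I$ and $\lambda\in[a,b]$.*

*a) For each $n$ there is a coupling in which, with probability at least $1-Cn^{-2}$,*
$$\sup\big|u_n(t,\lambda)/\sigma(t)-Y(t,\lambda h_n)\big|\le C(\log n)/\sqrt{nh_n}.$$

*b) On a suitable probability space there are i.i.d. copies $Y_l$ of $Y$ such that, with $S_n=Y_1+\dots+Y_n$,*
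$$\sup\big|u_n(t,\lambda)/\sigma(t)-n^{-1/2}S_n(t,\lambda h_n)\big|=O\big((\log n)^2/\sqrt{nh_n}\big)\quad\text{a.s.}$$

**Proof.** Since $K$ has bounded variation, the canonical kernels $H_{h,t}$ form a bounded, pointwise measurable class of VC type (Nolan and Pollard (1987), Giné and Mason (2007a)). For such a class, with $EH^2\le\tau^2$, the inequality of Major (2006) states that
$$\Pr\Big\{\sup_H\Big|\sum_{i\ne j}H(X_i,X_j)\Big|>n\tau y\Big\}\le Ce^{-y/C}\qquad\text{if }\ cn\tau^2\ge y\ge C\log(2/\tau).$$
As in Giné and Mason (2007b), we can take $\tau^2=Ch_n$, because $f_g$ is bounded near $I$. Let $y$ be a large multiple of $\log n$. Then the last term of (2.1) is uniformly at most $C(\log n)/\sqrt{nh_n}$, except with probability $Cn^{-2}$.

By Komlós, Major and Tusnády (1975), the uniform empirical process can be coupled with a Brownian bridge to within $C(\log n)/\sqrt n$, except with probability $Cn^{-2}$. It can also be coupled, for all $n$ simultaneously, with normalized sums of i.i.d. bridges to within $O((\log n)^2/\sqrt n)$ almost surely. Integrate by parts in the first term of (2.1) and apply Lemma 1 b). The Borel–Cantelli lemma completes b). q.e.d.

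### 2.5 In summary

Theorem 1 is reduced to the same statement for $n^{-1/2}S_n$, and Theorem 2 to the same statement for $Y$. By (2.8), $Y$ is log-correlated on short intervals. Two difficulties remain. For Theorem 1, we must count the effectively independent values of $n$. For Theorem 2, Lemma 2 b) allows singular correlations between distant levels, which the convergence theorem quoted below excludes.

## 3 Proof of main results

### 3.1 Maximal inequalities

Call a centered Gaussian vector $(Y_j)_{j\le N}$ *$A$-logarithmic* if
$$\Big|EY_jY_k-\log\frac N{1+|j-k|}\Big|\le A\qquad\text{for all }j,k.$$
We use the one-dimensional case of Proposition 1.1, Lemmas 2.1 and 2.2, and Theorems 1.2–1.4 of Ding, Roy and Zeitouni (2017).

**Theorem 4** *(Ding, Roy and Zeitouni) The following hold for $A$-logarithmic vectors, with constants depending only on $A$.*

*(i) For $\mathcal J\subset\{1,\dots,N\}$, $z\ge1$ and $y\ge0$,*
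$$\Pr\Big\{\max_{j\in\mathcal J}Y_j\ge\mu(\log N)+z-y\Big\}\le C(|\mathcal J|/N)^{1/2}ze^{-\sqrt2(z-y)}.$$

*(ii) For $1\le z\le\sqrt{\log N}$, we have $\Pr\{\max_jY_j>\mu(\log N)+z\}\ge cze^{-\sqrt2z}$.*

*(iii) The variables $\max_jY_j-\mu(\log N)$ form a tight family.*

*(iv) Consider one such vector for each $N$. Suppose that, for fixed $j,k$ and locally uniformly in $x\in(0,1)$, respectively in distinct $x,y\in(0,1)$,*
$$EY_{\lfloor xN\rfloor+j}Y_{\lfloor xN\rfloor+k}-\log N\to\phi_1(x)+\phi_2(j,k),\qquad EY_{\lfloor xN\rfloor}Y_{\lfloor yN\rfloor}\to\phi_3(x,y),$$
*with $\phi_1,\phi_3$ continuous. Then $\max_jY_j-\mu(\log N)$ converges to a law of the form (1.2), with $0<Z<\infty$.*

The next two lemmas are proved in the Appendix. For a finite vector $y$, put $F_\beta(y)=\beta^{-1}\log\sum_je^{\beta y_j}$. This quantity is convex in $1/\beta$ and decreases to $\max y$ as $\beta\to\infty$. Hence
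$$0\le F_\beta(y)-\max y\le(4/\beta)\big(F_4(y)-\max y\big),\qquad\beta\ge4. \tag{3.1}$$

**Lemma 4** *Let $Y$ be a separable centered Gaussian process on a disjoint union of blocks $\mathcal T_1,\dots,\mathcal T_N$, with variances at most $v$. Suppose that*
$$E(Y(s)-Y(t))^2\le2\log(1+|j-k|)+A\quad(s\in\mathcal T_j,\ t\in\mathcal T_k),\qquad E\sup_{s,t\in\mathcal T_j}|Y(s)-Y(t)|\le A .$$
*Then, for $0<\gamma<\sqrt2$,*
$$Ee^{\gamma\sup Y}\le C(A,\gamma)\exp\big\{\gamma\mu(\log N)+\gamma^2(v-\log N)/2\big\}.$$
*If every block is a single point, $\sup Y$ may be replaced by $F_4(Y)$.*

**Lemma 5** *Let $Y(\tau,j)$, $\tau\le R$, $j\le N$, be a centered Gaussian array with variances within $A$ of $\log N$ and with*
$$EY(\tau,j)Y(\tau',k)\le\log\frac N{1+|j-k|}+A.$$
*There are positive constants $c,x_0,\ell_0$, depending only on $A$, with the following properties.*

*a) For $x_0\le x\le\log N$, we have $\Pr\{\max_jY(1,j)\le\mu(\log N)-x\}\le\exp(-x^{3/2})$.*

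*b) Suppose that $\ell_0\le\ell\le\frac12\log N$ and that all covariances with $\tau\ne\tau'$ are at most $\log N-\ell+A$. Then, for $1\le x\le\sqrt\ell/2$,*
$$\Pr\Big\{\max_{\tau,j}Y(\tau,j)\ge\mu(\log N)-2\log\ell+x\Big\}\ge c\,\big(1\wedge Re^{-\sqrt2x}\big).$$

Fix $A>1$. Apply Lemma 4 to $\pm Y$ on finitely many intervals of length $\delta_0$, taking as blocks the products of intervals of length $h$ with $[h/A,Ah]$. The hypotheses follow from (2.8), (2.9) and Dudley's entropy bound. We obtain, for $0<\gamma<\sqrt2$ and all $x$,
$$\Pr\Big\{\sup_{t\in I,\ h/A\le h'\le Ah}|Y(t,h')|>\mu(L)+x\Big\}\le C_\gamma e^{-\gamma x}. \tag{3.2}$$

### 3.2 Proof of Theorem 1

By Proposition 1 b) and (1.1), we may replace $u_n/\sigma$ by $n^{-1/2}S_n$ in $M_n$, with an error $O(1)$.

Call $\{2^k\le n\le2^{k+1}\}$ the $k$-th block. In this block write $h=h_{2^k}$ and $\mu_k=\mu(L)$. Then $L\asymp k$, $\log\log n=\log k+O(1)$, and all bandwidths $\lambda h_n$ lie in $[h/A,Ah]$ for a fixed $A$. Since
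$$\mu_k=\sqrt2\log(1/h_n)-\frac3{2\sqrt2}\log k+O(1),$$
we must show that, almost surely,
$$\limsup_n\frac{M_n-\mu_k}{\log k}=\sqrt2,\qquad\liminf_n\frac{M_n-\mu_k}{\log k}=0. \tag{3.3}$$
Let $t_1,\dots,t_N$ be a grid of mesh $h$ filling a fixed subinterval of $I$ of length $\delta_0$. Thus $\log N=L+O(1)$ and $N\le C2^k$. Fix a small $\varepsilon>0$.

#### 3.2.1 The upper bounds

Let $\|\cdot\|$ be the supremum in (3.2). Divide the block into $k$ pieces $[n',n'']$ with $n''/n'\le1+C/k$. For $0\le x\le k$, Lévy's inequality and (3.2) give
$$\Pr\Big\{\max_{n'\le n\le n''}n^{-1/2}\|S_n\|>\mu_k+x\Big\}\le2\Pr\Big\{\|Y\|>(\mu_k+x)\sqrt{n'/n''}\Big\}\le Ce^{-\gamma x}.$$
Take $x=(\sqrt2+\varepsilon)\log k$ and $\gamma$ close to $\sqrt2$. Then $\sum_kke^{-\gamma x}<\infty$, so the upper limit in (3.3) is at most $\sqrt2$.

By (3.2), $(M_n-\mu_k)_+/\log k\to0$ in probability, hence almost surely along a subsequence. So the lower limit is at most $0$.

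#### 3.2.2 The lower limit is at least zero

Choose $O(k^8)$ pairs $(n_*,h_*)$ such that every $n$ in the block has a pair with
$$|n-n_*|\le k^{-4}2^k,\qquad|ah_n-h_*|\le k^{-4}h.$$
By (2.8) and (2.9), the difference
$$n^{-1/2}S_n(t_j,ah_n)-n_*^{-1/2}S_{n_*}(t_j,h_*)$$
has variance at most $Ck^{-2}$. There are $O(4^k)$ choices of $(n,j)$, and $\sum_k4^ke^{-ck^2}<\infty$. Hence, almost surely, all these differences are eventually at most $1$ in absolute value.

By Lemma 5 a), the probability that
$$\max_jn_*^{-1/2}S_{n_*}(t_j,h_*)\le\mu(\log N)-\varepsilon\log k$$
for some pair is at most $Ck^8\exp\{-(\varepsilon\log k)^{3/2}\}$. This is summable, so the lower limit is at least $-\varepsilon$.

#### 3.2.3 The upper limit is at least $\sqrt2$

Use only the blocks $k=k_i=\lfloor i^{1+\varepsilon}\rfloor$, with $i$ large. Put
$$n_0=2^{k_{i-1}+1},\qquad R=\lfloor k/(\log k)^4\rfloor,\qquad n_\tau=2^k+\tau\lfloor2^k/R\rfloor\quad(1\le\tau\le R),$$
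and define
$$Y^{(i)}(\tau,j)=(n_\tau-n_0)^{-1/2}(S_{n_\tau}-S_{n_0})(t_j,ah_{n_\tau}).$$
These arrays are independent for different $i$. For $\tau\le\tau'$, their covariances are those in (2.8) multiplied by $((n_\tau-n_0)/(n_{\tau'}-n_0))^{1/2}$. This factor is at most $1-c/R$ when $\tau<\tau'$.

Since $(\log N)/R\asymp(\log k)^4$, Lemma 5 b) applies with $\ell=(\log k)^3$ and $x=(\sqrt2-\varepsilon)\log k$. For large $i$ it yields
$$\Pr\big\{\max Y^{(i)}\ge\mu_k+(\sqrt2-2\varepsilon)\log k\big\}\ge c\,k^{-1+\sqrt2\varepsilon}(\log k)^{-4}.$$
The sum over $i$ diverges, because $(1+\varepsilon)(1-\sqrt2\varepsilon)<1$. So these events occur infinitely often, almost surely.

Finally, $n_0/n_\tau\le2^{2-i^\varepsilon}$. Hence $n_\tau^{-1/2}S_{n_0}(t_j,ah_{n_\tau})$ has variance at most $k^{-2}$, and the union bound of Section 3.2.2 shows that all these variables are eventually at most $1$ in absolute value. Multiplication by $(1-n_0/n_\tau)^{1/2}$ changes a level of order $k$ by $o(1)$. Thus the upper limit is at least $\sqrt2-2\varepsilon$. Letting $\varepsilon\to0$ proves (3.3). q.e.d.

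### 3.3 Proof of Theorem 2

By Proposition 1 a), it suffices to study $\sup_I|Y(\cdot,h)|-\mu(L)$ as $h\to0$. Tightness follows from (3.2) and Theorem 4 (iii). By Theorem 4 (ii), any limit law gives mass at least $cxe^{-\sqrt2x}$ to $[x,\infty)$ for $x\ge1$. A law of the form (1.2) gives it mass at most $e^{-\sqrt2x}EZ$. So $EZ=\infty$ will follow once (1.2) is proved.

Assume (D). To remove the absolute value, let $t\mapsto t^*$ be a large translation, and put $T=I\cup I^*$. Define
$$Y_h(t)=Y(t,h),\qquad Y_h(t^*)=-Y(t,h),\qquad t\in I.$$
Extend $\kappa$ to a neighborhood of $T^2$ with the corresponding signs. Set $x_\alpha(t^*)=x_\alpha(t)$, and keep the definition $\kappa_0=\kappa+\log|s-t|$. By (2.7), uniformly on $T^2$,
$$EY_h(s)Y_h(t)=\Lambda_h(s-t)+(K_h\otimes K_h)*\kappa_0\,(s,t)+o(1), \tag{3.4}$$
where
$$\Lambda_h(u)=\iint K_h(y)K_h(y')\log\frac1{|u-y+y'|}\,dy\,dy'=L+\Lambda_1(u/h).$$
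We have $\Lambda_1(u)+\log|u|\to0$ as $|u|\to\infty$. Also, $\Lambda_1$ is Lipschitz, because $K*K(-\cdot)$ is Lipschitz with compact support.

#### 3.3.1 Passing to a lattice

Let $\varepsilon$ be the reciprocal of an integer. Consider the lattice of mesh $\varepsilon h$ based at the left end of $T$, and let $T_\varepsilon$ be its intersection with $T$. Let $[t]$ be a point of $T_\varepsilon$ nearest to $t$. With $\vartheta=\varepsilon^{1/5}$, put
$$D(t)=\big(Y_h(t)-Y_h([t])\big)/\vartheta,\qquad Y^*(t)=Y_h([t])+D(t).$$
By (2.9) and Dudley's bound, on each interval of length $h$,
$$E\sup|D|\le C\varepsilon^{1/4}\sqrt{\log(2/\varepsilon)}/\vartheta\le C.$$
By (3.4) and Lemma 2 a), $|ED(t)Y_h(s)|\le(C\varepsilon+o(1))/\vartheta$ for $|s-t|\le2\delta_0$.

So, for $h$ small depending on $\varepsilon$, Lemma 4 applies to $Y^*$ on intervals of length $\delta_0$, with blocks of length $h$, with $v=L+C$, and with constants independent of $\varepsilon$. Since $Y_h=(1-\vartheta)Y_h([\cdot])+\vartheta Y^*$,
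$$0\le\sup_TY_h-\max_{T_\varepsilon}Y_h\le\vartheta\Big(\sup_TY^*-\max_{T_1}Y_h\Big).$$
By Lemma 4 and Theorem 4 (iii), it follows that
$$\sup_TY_h-\max_{T_\varepsilon}Y_h\to0\quad\text{in probability, as }h\to0\text{ and then }\varepsilon\to0. \tag{3.5}$$
In the next two subsections $\varepsilon$ is fixed, and constants may depend on it.

#### 3.3.2 A field without distant singularities

We compare $Y_h$ with the sum of a continuous field and an independent stationary one. For decompositions of this kind, see Junnila, Saksman and Webb (2019).

Let $K^0=\frac121_{[-1,1)}$ and let $\eta>0$ be small. Let $G_\eta$ be a centered Gaussian process on $T$ with covariance $(K^0_\eta\otimes K^0_\eta)*\kappa$. This is the covariance of the variables $\pm\int K^0_\eta(t-s)f(s,X)\sigma(s)^{-1}ds$, and it is continuous. Extend $G_\eta$ to the convex hull $\hat T$ of $T$ by linear interpolation across the gap.

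Let $G_{h,\eta}$ be an independent stationary centered Gaussian process with covariance $\Lambda_h-K_\eta^0*K_\eta^0*\Lambda_h$. It exists because this function has the nonnegative integrable Fourier transform
$$\pi|\hat K(h\xi)|^2\big(1-\hat K^0(\eta\xi)^2\big)/|\xi|.$$
Put $\tilde Y=G_\eta+G_{h,\eta}$. For fixed $\eta$, as $h\to0$,
$$E\tilde Y(s)\tilde Y(t)=\Lambda_h(s-t)+(K^0_\eta\otimes K^0_\eta)*\kappa_0\,(s,t)+o(1)\qquad\text{on }T^2. \tag{3.6}$$

On all of $\hat T^2$, the covariance is $\Lambda_h(s-t)$ plus a fixed continuous function plus $o(1)$. Theorem 4 (iv) therefore applies on the lattice in $\hat T$, with $\phi_2(j,k)=\Lambda_1(\varepsilon(j-k))$. It gives convergence along any choice of one bandwidth for each lattice size $N$, and interlacing two choices shows that their limits agree. Thus, as $h\to0$, the lattice maximum of $\tilde Y$ over $\hat T$, minus $\mu(L)$, converges to a law $\nu_{\varepsilon,\eta}$ of the form (1.2).

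The gap does not contribute as $\eta\to0$. To see this, cover it by $C/\eta$ intervals of length $\eta$. On each of them, $G_{h,\eta}$ has covariance $\log(\eta/(h+|s-t|))+O(1)$. Lemma 4 with $\gamma=1$ gives, for the maximum over lattice points,
$$\limsup_{h\to0}E\exp\Big\{\max_{\rm gap}G_{h,\eta}-\mu(L)\Big\}\le C\eta^{\sqrt2-1}.$$
In the gap, $G_\eta$ is at most the larger of two Gaussian variables of variance $O(\log(1/\eta))$. Hence
$$\max_{\rm gap}\tilde Y-\mu(L)\to-\infty\quad\text{in probability, as }h\to0\text{ and then }\eta\to0. \tag{3.7}$$

#### 3.3.3 Distant singularities do not affect the maximum

Take $Y_h$ and $\tilde Y$ independent, and put $Y^\theta=\sqrt{1-\theta}\,Y_h+\sqrt\theta\,\tilde Y$ on $T_\varepsilon$. The estimates below hold for $h$ small depending on $\eta$, with constants independent of $\theta$, $\eta$ and $h$. By (3.4) and (3.6),
$$EY^\theta(s)Y^\theta(t)=\log\frac1{h+|s-t|}+O(1),\qquad|s-t|\le2\delta_0. \tag{3.8}$$

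Write $\bar Y_B$ for the average of $Y^\theta$ over $B\cap T_\varepsilon$. We claim that there are $\rho\in(0,1)$ and $k_0$ such that
$$EY^\theta(s)\bar Y_B\le\rho k+C \tag{3.9}$$
whenever $B\subset T$ is an interval of length $e^{-k}$, $k_0\le k\le L$, and $\operatorname{dist}(s,B)\ge\delta_0/2$.

If $s,t$ lie in different components of $T$, the covariance is at most $C$, because $a_\alpha\ge0$. In the same component, Lemma 2 b) and (2.6) bound it by
$$C+\sum_{e_\alpha=e_{\alpha'}}a_\alpha(s)a_{\alpha'}(t)\log_+\frac1{h+|x_\alpha(s)-x_{\alpha'}(t)|}.$$
Each logarithm has average at most $k+C$ over $t\in B\cap T_\varepsilon$. Near a point $(s_0,t_0)$ with $s_0\ne t_0$, only terms with $x_\alpha(s_0)=x_{\alpha'}(t_0)$ can be unbounded. By (2.3) and (D), their coefficients at that point add up to
$$\frac{\langle v_{s_0},v_{t_0}\rangle}{\sigma(s_0)\sigma(t_0)}<1.$$
Continuity of the $a_\alpha$ and compactness prove (3.9).

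Fix $\Psi\in C_c^\infty(\mathbf R)$ and $\beta\ge4$. Let $\Delta$ be the covariance of $\tilde Y$ minus that of $Y_h$. Let $\omega$ be the probability measure on $T_\varepsilon$ with weights
$$\omega(t)=\exp\big\{\beta\big(Y^\theta(t)-F_\beta(Y^\theta)\big)\big\}.$$
Gaussian interpolation for $F_\beta$, as in Chatterjee (2005), gives
$$\frac d{d\theta}E\Psi\big(F_\beta(Y^\theta)-\mu(L)\big)=\frac12E\Big[(\Psi''-\beta\Psi')\sum_{s,t}\Delta(s,t)\omega(s)\omega(t)+\beta\Psi'\sum_t\Delta(t,t)\omega(t)\Big]. \tag{3.10}$$
The integrand vanishes outside the event $\mathcal E=\{F_\beta(Y^\theta)-\mu(L)\in\operatorname{supp}\Psi\}$. Put
$$d(s,t)=\min_{\alpha,\alpha'}|x_\alpha(s)-x_{\alpha'}(t)|,\qquad \mathcal D_k=\{(s,t)\in T^2:|s-t|>\delta_0,\ d(s,t)<e^{-k}\}.$$
The key estimate is that, after increasing $k_0$,
$$E\big[1_{\mathcal E}\,(\omega\otimes\omega)(\mathcal D_k)\big]\le Ce^{-ck},\qquad k_0\le k\le L. \tag{3.11}$$

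To prove it, cover $\mathcal D_k$ by $Ce^k$ products $B\times B'$ of intervals in $T$ of length $e^{-k}$, at distance at least $\delta_0/2$ from each other. This is possible because the $x_\alpha$ are bi-Lipschitz on each component. Let $\iota=(1-\rho)/4$ and
$$Y'(t)=Y^\theta(t)+\iota(\bar Y_{B'}-\bar Y_B),\qquad t\in B\cap T_\varepsilon.$$
By (3.8), both averages have variance at most $k+C$, and $EY^\theta(t)\bar Y_B\ge k-C$. Together with (3.9), this gives
$$EY'(t)^2\le L-2\iota(1-\rho)k+4\iota^2k+C=L-4\iota^2k+C.$$
The increments of $Y'$ are those of $Y^\theta$, so Lemma 4 applies with $\log N=L-k+O(1)$. Since $\mu(L-k)-\mu(L)\le-\sqrt2k+2\log(1+k)$, we obtain
$$Ee^{\gamma(F_4(Y')-\mu(L))}\le Ck^3\exp\big\{-\sqrt2\gamma k+\gamma^2(1-4\iota^2)k/2\big\}\le Ce^{-(1+2\iota^2)k}$$
for $\gamma$ close enough to $\sqrt2$. On $\mathcal E\cap\{\bar Y_{B'}\ge\bar Y_B\}$ we have $Y^\theta\le Y'$ on $B$, and therefore
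$$\omega(B)\omega(B')\le\omega(B)^{\gamma/\beta}\le Ce^{\gamma(F_4(Y')-\mu(L))}.$$
On the rest of $\mathcal E$, exchange $B$ and $B'$. Summing over the cover proves (3.11).

Fix $k_1\ge k_0$. By Lemma 2, $\kappa_0$ is continuous near the compact set $T^2\setminus\mathcal D_{k_1}$. So $\Delta\to0$ uniformly on that set, as $h\to0$ and then $\eta\to0$. On $\mathcal D_{k_1}$, Lemma 2 b) and (2.6) give $|\Delta|\le C\,(L\wedge\log(1/d))$. By (3.11), the iterated upper limit of the absolute value of (3.10) is at most $C\sum_{k\ge k_1}ke^{-ck}$, uniformly in $\theta$. Since $k_1$ is arbitrary, that limit is zero.

By (3.8), Lemma 4 and Theorem 4 (iii), $F_4(Y^\theta)-\max Y^\theta$ is bounded in probability, uniformly in $\theta$ and $\eta$. Integrating (3.10) and then letting $\beta\to\infty$ in (3.1), we get
$$\lim_{\eta\to0}\limsup_{h\to0}\Big|E\Psi\big(\max_{T_\varepsilon}Y_h-\mu(L)\big)-E\Psi\big(\max_{T_\varepsilon}\tilde Y-\mu(L)\big)\Big|=0. \tag{3.12}$$

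#### 3.3.4 Completion of the proof of Theorem 2

By (3.5), (3.7) and (3.12), for every $\Psi\in C_c^\infty(\mathbf R)$,
$$\lim_{\varepsilon\to0}\limsup_{\eta\to0}\limsup_{h\to0}\Big|E\Psi\big(\sup_TY_h-\mu(L)\big)-\int\Psi\,d\nu_{\varepsilon,\eta}\Big|=0.$$
The expectation does not depend on $\varepsilon$ or $\eta$, so it converges as $h\to0$. By tightness, $\sup_TY_h-\mu(L)$ has a limit law $\nu$. A diagonal argument shows that $\nu$ is the weak limit of a sequence of the laws $\nu_{\varepsilon,\eta}$.

Each of these is the law of $(\Gamma+\log Z_{\varepsilon,\eta})/\sqrt2$, where $\Gamma$ is an independent standard Gumbel variable. Along the sequence, $\log Z_{\varepsilon,\eta}$ is therefore tight. Any subsequential limit $\log Z$ represents $\nu$ as in (1.2). q.e.d.

### 3.4 Proofs of Corollary 1 and Theorem 3

#### 3.4.1 The bias and the upper bound

Let $p\in W^r$. We show that $f_g^{(r)}$ is Hölder of order $1/2$ near $I$. Since $\nabla g\ne0$, a partition of unity reduces this to the image under $g_i$ of a measure $\chi(x,y)p(x)p(y)\,dx\,dy$, where $\chi$ is supported in a regular or fold patch on which $\partial_xg_i\ne0$. For a test function $\phi$, integration by parts $r$ times in $x$ gives
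$$\iint\phi^{(r)}(g_i)\,\chi\,p(x)p(y)\,dx\,dy=\sum_{l=0}^r\iint\phi(g_i)\,\chi_l\,p^{(l)}(x)p(y)\,dx\,dy,$$
with $\chi_l$ smooth and supported in the same patch. So the $r$-th derivative of the image density is a sum of terms $\int p^{(l)}(x)\varphi(t,x)\,dx$. In each term, $\varphi$ is either Lipschitz with compact support or of the form (2.2). Lemma 1 c) proves the claim.

The vanishing moments of $K$ now give
$$\|K_h*f_g-f_g\|_I\le Ch^{r+1/2}. \tag{3.13}$$
In Corollary 1 this is $O(n^{-1/2})$, which proves its first assertion. The second follows by applying the first to $I$ and to short subintervals containing a maximum point of $\sigma$.

For Theorem 3 b), take $\delta$ small. Then all $p\in\mathcal P_\delta$ are positive, so the patches, the active indices and $\delta_0$ can be chosen independently of $p$. The constants in Lemmas 1 and 3, Proposition 1 a), (3.2) and (3.13) depend on $p$ only through $\|p\|_{r,\infty}$ and a lower bound for $\sigma$. Hence, with probability tending to one uniformly on $\mathcal P_\delta$,
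$$\sqrt n\,\|U_n(\cdot,1)-f_{g,p}\|_I\le\sqrt2\,\|\sigma_p\|_I\,\frac{\log n}{2r+1}.$$
Since $\sup_{p\in\mathcal P_\delta}\|\sigma_p-\sigma_0\|_I\to0$ as $\delta\to0$, b) follows.

#### 3.4.2 The lower bound

In this subsection $\Phi$ and $Y$ are formed with $p_0$ and with the kernel $K^0=\frac121_{[-1,1)}$. Choose a dyadic $h\asymp n^{-1/(2r+1)}(\log n)^2$ and a compactly supported orthonormal scaling function $\phi\in C^r$. Let $H_0\subset L_2(\mathbf R)$ be spanned by those functions $h^{-1/2}\phi(\cdot/h-j)$ that are supported in $J$. Let $H$ be the subspace of $H_0$ orthogonal to $\sqrt{p_0}$. Denote the corresponding projections by $\Pi_0$ and $\Pi$.

Let $\zeta$ be a standard Gaussian vector in $H$ and let $A$ be large. We use the prior
$$\theta=An^{-1/2}\zeta,\qquad p_\theta=p_0+\theta\sqrt{p_0}.$$
With probability tending to one, all coefficients of $\zeta$ in the above basis are at most $\log n$ in absolute value. On this set,
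$$\|\theta\|_{r,\infty}\le CAn^{-1/2}h^{-r-1/2}\log n\to0,\qquad\|\theta\|_\infty=o(n^{-1/4}), \tag{3.14}$$
and so $p_\theta\in\mathcal P_\delta$ for large $n$.

Nussbaum (1996) considers densities $\pi$ on $[0,1]$ that are uniformly bounded away from zero and lie in a Hölder ball of exponent greater than $1/2$. He proves that a sample of size $n$ is asymptotically equivalent, in Le Cam's sense, to observing $\sqrt\pi\,dx+(4n)^{-1/2}dW$. This applies on the set (3.14), after transforming the data by the distribution function of $p_0$.

Transform back, and note that $2(\sqrt{p_\theta}-\sqrt{p_0})=\theta+O(\theta^2)$ and $n\int\theta^4\to0$. It follows that, up to $o(1)$, Bayes risks for bounded losses are those of the experiment
$$\theta(x)\,dx+n^{-1/2}dW(x).$$
In that experiment the posterior law of $\theta$ is a translate of the law of $n^{-1/2}A(1+A^2)^{-1/2}\zeta$.

Let $I_0$ be an interval of length at most $\delta_0$ in the interior of $I$, and let $\{t_j\}$ be a grid of mesh $h$ filling it. Put $\phi_t=\sqrt{p_0}\,\Phi_{h,t}$. The set $\{|g-t|\le h\}$ has area $O(h)$, so
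$$K^0_h*f_{g,p_\theta}(t)=K_h^0*f_{g,p_0}(t)+\langle\phi_t,\theta\rangle+O(\|\theta\|_\infty^2).$$
By (3.14), smoothing an estimator whose error is at most $c(\log n)/\sqrt n$ gives estimates of all $\langle\phi_{t_j},\theta\rangle$ with error at most $(c\log n+1)/\sqrt n$. By Anderson's inequality, the Bayes probability of such a success is at most
$$\Pr\Big\{A(1+A^2)^{-1/2}\max_j|\langle\phi_{t_j},\zeta\rangle|\le c\log n+1\Big\}+o(1). \tag{3.15}$$

We claim that $\|\phi_t-\Pi\phi_t\|_2\le C$. The function $\phi_t$ is supported in a fixed compact subset of the interior of $J$. By Lemma 1 b), its variation and its sup norm are $O(h^{-1/2})$. On such functions, $\Pi_0$ acts by a kernel that is bounded by $C/h$, has range $Ch$ and has integral one. Therefore
$$\|\phi_t-\Pi_0\phi_t\|_2^2\le\|\phi_t-\Pi_0\phi_t\|_1\,\|\phi_t-\Pi_0\phi_t\|_\infty\le Ch^{1/2}h^{-1/2}=C.$$
Further, $\Pi_0-\Pi$ projects onto the uniformly bounded function $\Pi_0\sqrt{p_0}/\|\Pi_0\sqrt{p_0}\|_2$, and $\|\phi_t\|_1\le C$. This proves the claim.

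With a single white noise $W$, we can realize
$$\langle\phi_t,\zeta\rangle=W(\Pi\phi_t),\qquad\sigma_0(t)Y(t,h)=W\big(\phi_t-\langle\phi_t,\sqrt{p_0}\rangle\sqrt{p_0}\big).$$
Their difference has bounded variance, so its maximum over the grid is $O_P(\sqrt L)$. By (2.8) and Theorem 4 (iii),
$$\max_j|\langle\phi_{t_j},\zeta\rangle|\ge\Big(\sqrt2\min_{I_0}\sigma_0-o_P(1)\Big)\frac{\log n}{2r+1}.$$
If $c<c_*$, choose $A$ large and $I_0$ short and close to a maximum point of $\sigma_0$. Then (3.15) tends to zero, which proves a). q.e.d.

### 3.5 Appendix: Proofs of Lemmas 4 and 5

By Pólya's criterion, $u\mapsto\log_+(N/(1+|u|))$ is positive definite. So there is a $0$-logarithmic vector $V_N$, and its squared increments are $2\log(1+|j-k|)$. Both proofs use comparison on a sparse sublattice, a device also used by Ding, Roy and Zeitouni (2017).

**Proof of Lemma 4.** We first bound $F_4(V_N)$. Let $\Gamma,\Gamma_j$ be i.i.d. standard Gumbel variables, independent of $V_N$. Then $\max_j(V_N(j)+\Gamma_j/4)$ has the law of $F_4(V_N)+\Gamma/4$. Put $\mathcal J_0=\{1,\dots,N\}$ and $\mathcal J_l=\{j:\Gamma_j\ge l\}$ for $l\ge1$, so that $E(|\mathcal J_l|/N)^{1/2}\le e^{-l/2}$. Theorem 4 (i) gives, for $z\ge1$,
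$$\Pr\{\Gamma\ge0\}\Pr\{F_4(V_N)\ge\mu(\log N)+z\}\le C\sum_{l\ge0}e^{-l/2}ze^{-\sqrt2(z-(l+1)/4)}\le Cze^{-\sqrt2z}.$$
Hence
$$Ee^{\gamma F_4(V_N)}\le Ce^{\gamma\mu(\log N)}. \tag{3.16}$$

Next, for a centered Gaussian vector $Y$ and $1\le q\le\infty$, put
$$w_j=\exp(\gamma Y_j-\gamma^2EY_j^2/2),\qquad \mathcal W_q(Y)=E\|w\|_q.$$
Then $\mathcal W_q(Y)$ is nondecreasing in the squared increments $d_{jk}^2=E(Y_j-Y_k)^2$. For $q=\infty$ this is the comparison theorem for the Wills functional in Mourtada (2023). For $q<\infty$, write $\mathcal H(w)=\|w\|_q$ and interpolate the covariances $c_{jk}$ linearly. The derivative of $\mathcal W_q$ is
$$\frac{\gamma^2}2\sum_{j,k}\dot c_{jk}\,E\,w_jw_k\partial_j\partial_k\mathcal H=-\frac{\gamma^2}4\sum_{j\ne k}(\dot c_{jj}+\dot c_{kk}-2\dot c_{jk})\,E\,w_jw_k\partial_j\partial_k\mathcal H\ \ge\ 0.$$
Here we used $\sum_kw_k\partial_j\partial_k\mathcal H=0$, which follows from homogeneity, and $\partial_j\partial_k\mathcal H\le0$ for $j\ne k$.

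Suppose that the blocks are single points. For a large integer $D=D(A)$, the vector $(V_{DN}(Dj))_{j\le N}$ has larger increments than $Y$, and its variances are at least $\log N$. With $q=4/\gamma$,
$$Ee^{\gamma F_4(Y)}\le e^{\gamma^2v/2}\mathcal W_q(Y)\le e^{\gamma^2(v-\log N)/2}Ee^{\gamma F_4(V_{DN})},$$
and (3.16) completes this case.

In general, fix $t_j\in\mathcal T_j$ and take copies $Y^{(j)}$ of $Y$, independent of each other and of $V_{DN}$. Put
$$Y'(t)=V_{DN}(Dj)+Y^{(j)}(t)-Y^{(j)}(t_j),\qquad t\in\mathcal T_j.$$
The comparison with $q=\infty$, applied on finite subsets, gives
$$Ee^{\gamma\sup Y}\le e^{\gamma^2(v-\log N)/2}Ee^{\gamma\sup Y'}.$$
By Borell's inequality, $\sup_{\mathcal T_j}(Y^{(j)}-Y^{(j)}(t_j))$ is stochastically smaller than $C+C|\xi_j|$, where the $\xi_j$ are independent standard normal variables. So $\sup Y'$ is stochastically smaller than $C$ plus the maximum of the $2N$ variables $V_{DN}(Dj)\pm C\xi_j$. These have variance $\log N+O(1)$, and the single-point case applies to them. q.e.d.

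**Proof of Lemma 5.** Multiply each variable by a factor $1+O(1/\log N)$ to make its variance exactly $\log N$. This changes $A$ and the levels under consideration by $O(1)$, which the estimates below absorb.

Fix an integer $D\ge2e^A$, and let $2DN_1N_2\le N$. Keep only the indices
$$j=D\big(2N_2(l-1)+i\big),\qquad 1\le l\le N_1,\quad 1\le i\le N_2.$$
The squared increment between the variables indexed by $(\tau,l,i)$ and $(\tau',l',i')$ is at least

- $2\log(1+|l-l'|)+2\log N_2$, if $l\ne l'$;
- $2\log(1+|i-i'|)$, if $l=l'$;
- $2(\ell-A)$, if $\tau\ne\tau'$ and the hypothesis of b) holds.

Below, $\xi$ is standard normal, and $\xi$ and all copies of $V_{N_1}$ and $V_{N_2}$ are independent.

a) Take $N_1=\lceil x^2\rceil$ and $N_2=\lfloor N/(2DN_1)\rfloor$. By Slepian's lemma, $\max_jY(1,j)$ is stochastically larger than
$$\max_{l,i}V_{N_2}^{(l)}(i)+\xi\sqrt{\log(N/N_2)}.$$
Both $\log(N/N_2)$ and $\mu(\log N)-\mu(\log N_2)$ are $O(\log x)$. By Theorem 4 (iii), for large $x$ each $\max_iV_{N_2}^{(l)}(i)$ exceeds $\mu(\log N)-x/2$ with probability at least $1/2$. The probability in a) is therefore at most
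$$2^{-x^2}+\exp(-cx^2/\log x),$$
which is less than $\exp(-x^{3/2})$ for large $x$.

b) Take $N_2=\lfloor e^{\ell-A}\rfloor$ and $N_1=\lfloor N/(2DN_2)\rfloor$. By Slepian's lemma, $\max Y$ is stochastically larger than
$$\max_{\tau,l,i}\big(V_{N_1}(l)+V_{N_2}^{(\tau,l)}(i)\big)+\xi\sqrt{\log(N/(N_1N_2))}.$$
With probability at least $1/4$, we have both $\xi\ge0$ and $\max V_{N_1}\ge\mu(\log N_1)-C$. Condition on $\xi$ and $V_{N_1}$, and let $l$ be a maximizing index. By Theorem 4 (ii), each of the $R$ independent vectors $V_{N_2}^{(\tau,l)}$ has maximum above $\mu(\log N_2)+x$ with probability at least $ce^{-\sqrt2x}$. So at least one of them does, with probability at least $c(1\wedge Re^{-\sqrt2x})$. Finally,
$$\mu(\log N_1)+\mu(\log N_2)\ge\mu(\log N)-\frac3{2\sqrt2}\log\ell-C.$$
Since $3/(2\sqrt2)<2$, b) follows for large $\ell_0$. q.e.d.
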